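# Pure strategies suffice in finite Markov decision processes evaluated by a diffuse charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes (MDPs) with finitely many states and actions, in which a strategy is evaluated by integrating its expected stage rewards against a diffuse charge, that is, a finitely additive probability on the stages that vanishes on finite sets. Flesch, Predtetchinski, Sudderth and Venel [2026] showed that an optimal strategy need not exist. We ask whether there can be an optimal strategy without there being a pure one. The answer is no: for every diffuse charge and every strategy, some pure, possibly history-dependent, strategy has at least the same payoff. The usual averaging argument is unavailable, because Fubini's theorem fails for charges. We replace it by a selection theorem for paths in layered graphs of bounded width. In general, the pure strategy must depend on the charge. The result fails for countable state spaces, however slowly the number of states reachable at a stage is allowed to tend to infinity.

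## 1 Introduction

A basic principle in the theory of Markov decision processes (MDPs) is that a decision maker with a single objective gains nothing by randomizing. It holds for the discounted and average reward criteria in finite models (e.g. Puterman [1994]), and there are much more general versions for the total reward (Feinberg [1982]) and for the expectation of a measurable function of the play (Gimbert [2009]). The standard explanation is that a strategy is a lottery over pure strategies, so that its payoff is an average of theirs.

We examine this principle in the model of Flesch, Predtetchinski, Sudderth and Venel [2026]. The MDP has finite state and action spaces, and the payoff of a strategy is the integral of its expected stage rewards with respect to a diffuse charge on the stages, called the *aggregation charge*.

For some charges the picture is complete. Neyman [2023] obtained a pure stationary optimal strategy when the charge satisfies the time value of money principle, and Neyman [2026] extended this to all translation invariant charges (cf. Theorem 1). For general diffuse charges, Flesch et al. [2026] exhibit two further possibilities: there may be a pure optimal strategy but no stationary one, and there may be no optimal strategy at all. This leaves a fourth possibility. *Can the value be attained, but only by randomizing?*

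The standard explanation does not exclude this. It interchanges the expectation with the integral over the stages, and as Flesch et al. [2026, Section 5] point out, the reversed integral need not even be defined. With countably many states the principle is in fact false: a randomized strategy can earn 1 while every pure strategy earns 0 (cf. Example 5). Nor would it suffice to find pure $\epsilon$-optimal strategies. The counterexample of Flesch et al. has them for every $\epsilon>0$, and still has no optimal strategy.

We prove that the fourth possibility does not occur. In every finite MDP with a diffuse aggregation charge, every strategy is matched or beaten by a pure strategy (cf. Theorem 2). The main ingredient is a statement about layered graphs of bounded width: if the visiting probabilities of a random path integrate to zero against a charge on the vertices, then some single path has charge zero (cf. Theorem 3). To our knowledge, both results are new.

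Section 2 collects the classical tools that we use, and Section 3 describes the model. Section 4 states and proves the results. Section 5 discusses their limits.

## 2 Preliminaries

We work in ZFC and write $\mathbb N=\{1,2,\ldots\}$. The $\ell^1$-norm of a finite vector is denoted by $\|\cdot\|$.

**Charges.** A *finite charge* on a set $V$ is a finitely additive map $\lambda:2^V\to[0,\infty)$. It is a *charge* if $\lambda(V)=1$. Integration identifies the finite charges on $V$ with the positive linear functionals on $\ell^\infty(V)$ (Rao and Rao [1983]).

A charge $\mu$ on $\mathbb N$ is *diffuse* if it vanishes on finite sets. In that case, if $\mu(J)=0$, then every bounded sequence that tends to zero along $\mathbb N\setminus J$ has integral zero. A charge is *translation invariant* if $\mu(W+1)=\mu(W)$ for all $W\subseteq\mathbb N$.

**Extension of positive functionals.** Let $F$ be a linear subspace of $\ell^\infty(V)$ containing a function with positive infimum. Let $\Lambda$ be a linear functional on $F$ that is nonnegative on nonnegative functions. Then $\Lambda$ is the restriction of the integral against some finite charge. This is the Krein–Kantorovich extension theorem. It follows from the Hahn–Banach theorem applied to the sublinear map $g\mapsto\inf\{\Lambda(y):y\in F,\ y\ge g\}$.

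**Networks.** We use two classical facts (Ford and Fulkerson [1962]).

* *Max-flow min-cut.* Consider a finite directed graph with capacities on the vertices. Put weights on the paths from $y$ to $y'$ so that the weight through each vertex is at most its capacity. The largest possible total weight equals the least total capacity of a set of vertices meeting all these paths.
* *Integrality.* In a finite network, a flow of integer value can be turned into an integer flow of the same value by rounding the flow on each arc up or down.

**Layered graphs.** A *layered graph* is a directed graph whose vertex set $V$ is partitioned into layers $V_1,V_2,\ldots$, with every edge leading from a layer to the next. Paths are directed and nonempty, and we identify a path with its set of vertices. A finite path may start in any layer. An *infinite path* starts in $V_1$.

## 3 The model

### 3.1 Markov decision processes and payoffs

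**The MDP.** A *finite MDP* has a finite state space $S$, an initial state, and a nonempty finite action space $A(s)$ for each $s\in S$. At stage $t\in\mathbb N$, in state $s_t$, the decision maker picks $a_t\in A(s_t)$ and receives the reward $r_t=r(s_t,a_t)$. The next state is drawn from $p(\cdot\mid s_t,a_t)$. A pair $(s,a)$ is *deterministic* if $p(\cdot\mid s,a)$ is a point mass, and *noisy* otherwise.

**Strategies and payoffs.** A *strategy* assigns a distribution on $A(s_t)$ to each history $(s_1,a_1,\ldots,s_t)$. It is *pure* if all these distributions are point masses. It is *Markov* if they depend only on $(t,s_t)$, and *stationary* if they depend only on $s_t$. Given a diffuse charge $\mu$, the *payoff* of $\sigma$ is
$$u_\mu(\sigma)=\int_{\mathbb N}\mathbb E_\sigma[r_t]\,\mu(dt).\tag{1}$$
A strategy is *optimal* if it maximizes $u_\mu$.

A *continuation from* $(n,s)$ is a strategy for the MDP started in state $s$ at stage $n$. Since $\mu$ is diffuse, Eq. (1) defines its payoff as well.

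### 3.2 Lanes and flows

**End components.** An *end component* consists of a nonempty set $C\subseteq S$ and nonempty sets $B(s)\subseteq A(s)$, $s\in C$, such that choosing actions uniformly from $B(s)$ defines an irreducible Markov chain on $C$. We call this choice *uniform play*. Distinct maximal end components have disjoint sets of states. Under any strategy, the state–action pairs that occur infinitely often almost surely form an end component (de Alfaro [1997, Chapter 3]).

**Lanes.** Take a maximal end component. Let $d$ be the period of uniform play, and let $C_0,\ldots,C_{d-1}$ be its cyclic classes, in the order in which they are visited. For each residue $j$ modulo $d$, we call the sequence $L=(L_t)_{t\in\mathbb N}$ with $L_t=C_{(t+j)\bmod d}$ a *lane*. For a given lane, put
$$Z_t=\{(s,a):s\in L_t,\ a\in B(s)\}.$$
There are finitely many lanes, and distinct lanes are disjoint at every stage. Under any strategy, the play almost surely *settles* in a lane, meaning that $(s_t,a_t)\in Z_t$ for all large $t$.

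By the convergence theorem for finite Markov chains, there are $N\in\mathbb N$ and $\delta\in(0,1)$ such that, under uniform play in any lane,
$$\mathbb P(s_{t+N}=s'\mid s_t=s)\ge\delta\qquad\text{for all }t\in\mathbb N,\ s\in L_t,\ s'\in L_{t+N}.\tag{2}$$

**Flows.** A *flow from stage $n$* in a lane is a sequence $x=(x_t)_{t\ge n}$, where $x_t$ is a probability vector on $Z_t$, such that
$$\sum_{a'\in B(s')}x_{t+1}(s',a')=\sum_{(s,a)\in Z_t}x_t(s,a)\,p(s'\mid s,a)\qquad(t\ge n,\ s'\in L_{t+1}).\tag{3}$$
Any way of playing that starts in $L_n$ and uses only actions in the sets $B(s)$ has a flow as its sequence of state–action distributions. Conversely, given a flow, write $x_t(s)=\sum_a x_t(s,a)$. Starting from the state distribution of $x_n$, the flow is generated by the rule $x_t(a\mid s)=x_t(s,a)/x_t(s)$, with uniform play where $x_t(s)=0$. The payoff of a flow is
$$U(x)=\int_{\mathbb N}\sum_{(s,a)\in Z_t}x_t(s,a)\,r(s,a)\ \mu(dt).$$

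## 4 Sufficiency of pure strategies

For comparison, we first quote what is known under translation invariance. We do not use this theorem.

**Theorem 1 (Neyman [2026, Theorem 5]).** *Every finite MDP has a pure stationary strategy that is optimal for all translation invariant charges.*

For arbitrary diffuse charges, both existence and stationarity are lost. Our main result says that purity survives.

**Theorem 2.** *Consider a finite MDP and a diffuse charge $\mu$. For every strategy $\sigma$ there is a pure strategy $\tau$ with $u_\mu(\tau)\ge u_\mu(\sigma)$. In particular, if there is an optimal strategy, then there is a pure optimal strategy.*

The role normally played by Fubini's theorem is taken over by the following result.

**Theorem 3.** *Consider a layered graph with at most $M$ vertices in each layer, and a finite charge $\lambda$ on its vertex set $V$. Let $X$ be a random infinite path, and put $x(z)=\mathbb P(z\in X)$. If $\int_V x\,d\lambda=0$, then there is an infinite path $\pi$ with $\lambda(\pi)=0$.*

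**Intuition:** Only the lane in which the play settles matters. If that lane contains a noisy pair, the decision maker can collect random outcomes during a $\mu$-null set of stages and use them later in place of a coin.

The hard case is a lane without noise. There, the shortfall of a flow from the best possible payoff is its integral against a finite charge $\lambda$ on the triples $(t,s,a)$. An optimal flow may use the costly triples with probabilities that tend to zero, whereas a pure strategy uses each triple fully or not at all.

Theorem 3 says that the cost can nevertheless be avoided. Wherever probability is transported in small portions, the bounded width forces the transport to be spread over time. It can then be split into an early part and a late part, and one of these carries at most half of the cost. Since transports on different time scales may overlap, we combine this halving with an induction on the width.

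### 4.1 Proof of Theorem 3

Fix the graph and $\lambda$. For $w:V\to[0,\infty)$, call $P\subseteq V$ *$w$-safe* if
$$\lim_{\epsilon\downarrow0}\lambda\big(P\cap\{w<\epsilon\}\big)=0 .$$
Subsets and finite unions of $w$-safe sets are $w$-safe. So is any set on which $w$ is bounded away from zero. If $P$ is $w'$-safe and $w\ge cw'$ on $P$ for some $c>0$, then $P$ is $w$-safe.

A *bundle* $f$ is a nonempty finite list of finite paths with positive weights. We use the following terms.

* The *mass* $|f|$ is the total weight. The *load* $f(z)$ is the weight of the paths through $z$, and $V(f)=\{z:f(z)>0\}$.
* The *width* of $f$ is the largest number of vertices of $V(f)$ in one layer.
* A *route* of $f$ is a path inside $V(f)$ that starts at the first vertex of some path of $f$ and ends at the last vertex of some, possibly different, path of $f$.

A *$w$-family* is a countable collection $(f_j)$ of bundles such that the sets $V(f_j)$ are pairwise disjoint, all loads are at most $w$, and $\inf_j|f_j|>0$. It is *solvable* if one can choose a route of each $f_j$ so that the union of the routes is $w$-safe. We prove by induction on $m$:

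$(\mathrm H_m)$ *For every $w$, every $w$-family of bundles of width at most $m$ is solvable.*

Statement $(\mathrm H_0)$ is vacuous. Let $m\ge1$, and assume $(\mathrm H_{m-1})$ in Claims 1–4. In Claims 2–4 we may suppose that $|f_j|=1$ for all $j$. Indeed, we can divide $f_j$ by $|f_j|$ and $w$ by $\inf_j|f_j|$, which does not change the safe sets.

CLAIM 1: *Let $(g_i)$ be a $w$-family in which all paths of $g_i$ start at one vertex $y_i$. Let $\gamma_i$ be a finite path starting at $y_i$ such that $V(g_i)\setminus\gamma_i$ has at most $m-1$ vertices in each layer. Suppose that $\bigcup_i\gamma_i$ is $w$-safe. Then there are paths $\pi_i\subseteq\gamma_i\cup V(g_i)$, leading from $y_i$ to the last vertex of a path of $g_i$, whose union is $w$-safe.*

PROOF OF CLAIM 1: If some path of $g_i$ ends on $\gamma_i$, let $\pi_i$ be the corresponding initial segment of $\gamma_i$.

For each other index $i$, delete from every path of $g_i$ everything up to and including its last vertex on $\gamma_i$. The resulting bundles have the same masses and have width at most $m-1$. By $(\mathrm H_{m-1})$, they have routes with a $w$-safe union. The first vertex of the $i$th route is reached by an edge from a vertex of $\gamma_i$. Prefix the initial segment of $\gamma_i$ ending at that vertex to obtain $\pi_i$.

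CLAIM 2: *A $w$-family $(f_j)$ of width at most $m$ is solvable if, for each $j$, the paths of $f_j$ share their first vertex and share their last vertex.*

PROOF OF CLAIM 2: If $m=1$, or if $f_j$ lies in a single layer, then $V(f_j)$ is itself a route, and $w\ge1$ on it. So assume $m\ge2$, and consider a bundle $f=f_j$ running from layer $a$ to layer $b>a$.

Put $c=1/(2m)$. For $a\le t\le b$, choose $h_t\in V_t$ with $f(h_t)\ge2c$. For $a\le t<t'\le b$, say that $t$ is *linked* to $t'$ if there is a bundle of paths from $h_t$ to $h_{t'}$ with mass at least $c$ and load at most $f$. Every $t<b$ is linked to $b$, by the final segments of the paths of $f$ through $h_t$. We show:

$(*)$ If $t$ is not linked to $t'$, then there is a bundle of paths from $h_t$ to layer $t'$ with mass at least $c$, load at most $f$, and width at most $m-1$.

By max-flow min-cut, some set $K\subseteq V(f)$ with $\sum_{z\in K}f(z)<c$ meets every path inside $V(f)$ from $h_t$ to $h_{t'}$. The paths of $f$ that visit $h_t$ and avoid $K$ have mass at least $c$. Let $g$ consist of their restrictions to the layers $t,\ldots,t'$. Similarly, some path $\beta$ of $f$ visits $h_{t'}$ and avoids $K$.

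No path of $g$ meets $\beta$. Otherwise, by switching to $\beta$, we could go from $h_t$ to $h_{t'}$ while avoiding $K$. As $\beta$ occupies a vertex of $V(f)$ in each of the layers $a,\ldots,b$, the width of $g$ is at most $m-1$. This proves $(*)$.

Now put $t_0=a$. While $t_i<b$, let $t_{i+1}$ be the first layer to which $t_i$ is linked, and let $g_i$ be a bundle witnessing this link. We choose a path $\gamma_i\subseteq V(f)$ from $h_{t_i}$ to layer $t_{i+1}-1$ as follows.

* If $t_{i+1}=t_i+1$, let $\gamma_i$ be the single vertex $h_{t_i}$, at which $w\ge2c$.
* Otherwise $t_i$ is not linked to $t_{i+1}-1$, and $(*)$ provides a bundle. These bundles, over all such $i$ and all $j$, form a $w$-family. Let the $\gamma_i$ be the routes given by $(\mathrm H_{m-1})$.

The union of all the paths $\gamma_i$, over all $j$, is $w$-safe. The set $V(g_i)\setminus\gamma_i$ has at most $m-1$ vertices in each of the layers $t_i,\ldots,t_{i+1}-1$. It has only one vertex in layer $t_{i+1}$.

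Apply Claim 1 to the bundles $g_i$ with $i$ even, for all $j$ at once, and then to those with $i$ odd. This gives paths inside $V(f)$ from $h_{t_i}$ to $h_{t_{i+1}}$ whose overall union is $w$-safe. Their concatenations are the required routes.

CLAIM 3: *A $w$-family $(f_j)$ of width at most $m$ is solvable if, for each $j$, the paths of $f_j$ share their first vertex. The same holds with "last" in place of "first".*

PROOF OF CLAIM 3: Let $y_j$ be the common first vertex. Choose a median $t_j$ of the layers in which the paths of $f_j$ end. Thus mass at least $1/2$ ends in layers up to $t_j$, and mass at least $1/2$ reaches layer $t_j$.

Some vertex in layer $t_j$ therefore has load at least $1/(2m)$. Apply Claim 2 to the paths through this vertex, truncated there. We obtain paths $\gamma_j\subseteq V(f_j)$ from $y_j$ to layer $t_j$ with a $w$-safe union.

Let $g_j$ consist of the paths of $f_j$ that end in layers up to $t_j$. Then $V(g_j)\setminus\gamma_j$ has at most $m-1$ vertices in each layer, and Claim 1 provides the routes.

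For the second assertion, reverse the direction of time in this argument and in the proof of Claim 1.

CLAIM 4: *Statement $(\mathrm H_m)$ holds.*

PROOF OF CLAIM 4: Call a bundle $g$ *centered* if some vertex has load at least $|g|/(2m)$. Suppose that $g$ has width at most $m$ and is not centered. Then the paths meeting any given layer have mass less than $|g|/2$.

Let $t$ be the first layer such that the paths ending in layers up to $t$ have mass at least $|g|/4$. Let $g^0$ consist of these paths, and let $g^1$ consist of the paths starting after layer $t$. A path outside $g^1$ either ends before layer $t$ or meets layer $t$. Hence
$$|g^0|\ge|g|/4,\qquad |g^1|\ge|g|/4,\qquad V(g^0)\cap V(g^1)=\emptyset .$$

Given a $w$-family $(f_j)$ of width at most $m$, put $g_{j,0}=f_j$. Let $D_n$ be the union of the sets $V(g_{j,n})$ over those $j$ for which $g_{j,n}$ is defined. In round $n$, we stop for each $j$ such that $g_{j,n}$ is centered, and we split all the other bundles.

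The sets $\bigcup_jV(g_{j,n}^0)$ and $\bigcup_jV(g_{j,n}^1)$, with $j$ ranging over the split bundles, are disjoint subsets of $D_n$. Choose $e\in\{0,1\}$ for which the corresponding set has charge at most $\lambda(D_n)/2$. Put $g_{j,n+1}=g_{j,n}^e$ for all the split bundles. By induction,
$$\lambda(D_n)\le2^{-n}\lambda(V).\tag{4}$$

Splitting reduces the number of paths, and a bundle with one path is centered. So each $j$ stops in some round $n(j)$. There is then a vertex $z_j$ such that the paths of $g_{j,n(j)}$ through $z_j$ have mass at least $4^{-n(j)}/(2m)$. Let $k_j$ be the bundle of these paths, rescaled to mass 1, and put $w'(z)=\sum_jk_j(z)$.

Cut every path of $k_j$ at $z_j$, keeping $z_j$ in both parts. Apply Claim 3, with $w'$, to the initial parts and to the final parts. Joining the resulting routes at $z_j$ gives routes $\pi_j$ of $k_j$ whose union $P$ is $w'$-safe. Each $\pi_j$ is also a route of $f_j$.

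Fix $n$. If $n(j)\ge n$, then $\pi_j\subseteq D_n$. If $n(j)<n$, then $w\ge 4^{-n}w'/(2m)$ on $\pi_j$. Hence $P\setminus D_n$ is $w$-safe, and Eq. (4) gives
$$\lim_{\epsilon\downarrow0}\lambda\big(P\cap\{w<\epsilon\}\big)\le2^{-n}\lambda(V).$$
As $n$ is arbitrary, $P$ is $w$-safe. This completes the induction.

CONCLUSION OF THE PROOF: Choose $h_t\in V_t$ with $x(h_t)\ge1/M$. Among any $2M$ of the events $\{h_t\in X\}$, the probabilities sum to at least 2. By Bonferroni's inequality, two of them have an intersection of probability at least $1/(2M^2)$. The infinite Ramsey theorem therefore gives $t_1<t_2<\cdots$ with
$$\mathbb P\big(h_{t_i}\in X,\ h_{t_{i+1}}\in X\big)\ge\frac1{2M^2}\qquad\text{for all }i.$$

Let $f_i$ consist of the paths from $h_{t_i}$ to $h_{t_{i+1}}$ that $X$ contains with positive probability, weighted by that probability. The bundles with $i$ even form an $x$-family, and so do those with $i$ odd. Apply $(\mathrm H_M)$ to both and concatenate the routes. Prefix a path from $V_1$ to $h_{t_1}$ on which $x>0$. The result is an $x$-safe infinite path $\pi$.

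Since $\int x\,d\lambda=0$, we have $\lambda(\{x\ge\epsilon\})=0$ for every $\epsilon>0$. Thus $\lambda(\pi)=\lambda(\pi\cap\{x<\epsilon\})$ for every $\epsilon>0$, and so $\lambda(\pi)=0$. $\blacksquare$

### 4.2 Proof of Theorem 2

After adding a constant to the rewards, we may assume $r\ge0$. Let $M$ be the number of state–action pairs. We treat each lane separately and then solve a stopping problem, following the decomposition approach of Ross and Varadarajan [1991].

We begin with a set of stages that can be used free of cost. Intervals of stages are intervals of integers.

CLAIM 5: *There is a real number $\theta\in(1,2)$ such that, with $n_k=\lfloor\theta2^k\rfloor$, the set $J=\bigcup_k[n_k,n_k+2k^2)$ has $\mu(J)=0$.*

PROOF OF CLAIM 5: Take two different values of $\theta$. For large $k$, their $k$th intervals lie in $[2^k,2^{k+1})$ and are disjoint. So the two corresponding sets $J$ have a finite, hence $\mu$-null, intersection. By finite additivity, only countably many values of $\theta$ can give $\mu(J)>0$.

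Fix such a $\theta$. For $k\ge7$ we have $2k^2<n_{k+1}-n_k\le2^{k+2}$. With $N$ and $\delta$ from Eq. (2), put $\eta(i)=2(1-\delta)^{\lfloor i/N\rfloor}$. The next claim is a version of Doeblin's coupling.

CLAIM 6: *Let $x$ be a flow from stage $n$ in a lane $L$. For every distribution on $L_n$, there is a flow $y$ from stage $n$ with this initial state distribution such that $\|y_t-x_t\|\le\eta(t-n)$ for all $t\ge n$.*

PROOF OF CLAIM 6: Use uniform play in blocks of $N$ stages. Let $t$ be the stage following a block. Conditionally on the past at the start of the block, each $s\in L_t$ has some probability $\rho(s)\ge\delta$. On arriving at $s$, switch permanently to the rule generating $x$ with probability $\delta x_t(s)/\rho(s)$. Otherwise start another block.

Each block is followed by a switch with conditional probability $\delta$. Given a switch at stage $t$, the state–action distributions from stage $t$ on are those of $x$. The resulting flow thus satisfies
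$$y_t\ge\big(1-(1-\delta)^{\lfloor(t-n)/N\rfloor}\big)\,x_t ,$$
which gives the bound.

CLAIM 7: *For each lane $L$, the limit $q_L=\lim_n\mathbb P_\sigma(s_n\in L_n)$ exists. Moreover, there are flows $x^L$ from stage 1, one in each lane, with $u_\mu(\sigma)=\sum_Lq_L\,U(x^L)$.*

PROOF OF CLAIM 7: Fix $L$. Let $E$ be the event that the play settles in $L$, and put
$$F_n=\{s_n\in L_n\},\qquad E_n=\{(s_t,a_t)\in Z_t\text{ for all }t\ge n\}.$$
Then $E_n\subseteq E\cap F_n$, and the indicators of both $E_n$ and $F_n$ converge almost surely to that of $E$. In particular, $q_L=\mathbb P_\sigma(E)$. If $q_L=0$, take any flow for $x^L$. Otherwise, let $\xi_t$ be the conditional distribution of $(s_t,a_t)$ given $E$.

For large $n$, define a flow $y^n$ from stage $n$ as follows. Condition on $F_n$ and follow $\sigma$. If, at some stage $t\ge n$, it selects an action outside $B(s_t)$, use uniform play from that stage on instead.

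On $E_n$ nothing is modified. So for $t\ge n$, both $y^n_t$ and $\xi_t$ dominate $c_n$ times the conditional distribution of $(s_t,a_t)$ given $E_n$, where
$$c_n=\frac{\mathbb P_\sigma(E_n)}{\max\{\mathbb P_\sigma(F_n),q_L\}}\longrightarrow1 .$$
Consequently $\|y^n_t-\xi_t\|\le2(1-c_n)$ for all $t\ge n$.

Start $x^L$ arbitrarily in the lane. For each large $k$ in turn, define it on $[n_k,n_{k+1})$ by Claim 6, using the target flow $y^{n_k}$ and the state distribution that $x^L$ has reached at stage $n_k$. For $t\in[n_k+2k^2,n_{k+1})$, we get
$$\|x^L_t-\xi_t\|\le\eta(2k^2)+2(1-c_{n_k}).$$
So $\|x^L_t-\xi_t\|\to0$ outside $J$, and therefore $U(x^L)=\int\mathbb E_\sigma[r_t\mid E]\,\mu(dt)$. Multiply by $q_L$ and sum over the lanes.

CLAIM 8: *Let $L$ be a lane in which all pairs $(s,a)$ with $a\in B(s)$ are deterministic, and let $x$ be a flow from stage 1 in $L$. From every $(n,s)$ with $s\in L_n$, there is a pure continuation with payoff at least $U(x)$.*

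PROOF OF CLAIM 8: Form the layered graph with $V_t=\{t\}\times Z_t$, with an edge from $(t,s,a)$ to $(t+1,s',a')$ whenever $p(s'\mid s,a)=1$. The indicator $\mathbf 1_\pi$ of an infinite path is a flow.

It suffices to find $\pi$ with $U(\mathbf 1_\pi)\ge U(x)$. Indeed, by Eq. (2) and the absence of noise, a pure continuation from $(n,s)$ can reach the state of $\pi$ at stage $n+N$ and follow $\pi$ thereafter. Let $v$ be the supremum of $U$ over all flows from stage 1 in $L$. There are two cases.

*Case 1: $U(x)<v$.* Choose a flow $x'$ with $U(x')>U(x)$, and let $k\in\mathbb N$. By Eq. (3), $kx'$ is a network flow of value $k$, where the nodes are the pairs $(t,s)$ and the arcs are the triples $(t,s,a)$. Apply the integrality theorem to the first $T$ stages, with a source and a sink added, and let $T\to\infty$ along a diagonal subsequence.

We obtain a nonnegative integer solution of Eq. (3) with total $k$ in each layer, whose entries are within 1 of those of $kx'$. It is the sum of the indicators of $k$ infinite paths. One of them has payoff at least $U(x')-(M\max r)/k$, which exceeds $U(x)$ for large $k$.

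*Case 2: $U(x)=v$.* Let $F\subseteq\ell^\infty(V)$ be the space of all bounded real solutions of Eq. (3). For $y\in F$, the total $\kappa(y)=\sum_{(s,a)\in Z_t}y_t(s,a)$ does not depend on $t$. Extend $U$ to $F$ by the same formula, and put
$$\Lambda(y)=v\,\kappa(y)-U(y).$$
Every nonnegative element of $F$ is a nonnegative multiple of a flow, so $\Lambda$ is nonnegative on it.

The space $F$ also contains a function with positive infimum. It is given by $y_t(s,a)=\psi(s)/|B(s)|$, where $\psi$ is the invariant distribution of uniform play. By the extension theorem, there is a finite charge $\lambda$ on $V$ such that
$$v-U(y)=\int_Vy\,d\lambda\qquad\text{for every flow }y\text{ from stage 1}.$$

In particular, $\int x\,d\lambda=0$. The rule generating $x$ produces a random infinite path whose visiting probabilities are $x$. Theorem 3 now gives a path $\pi$ with $\lambda(\pi)=0$, that is, with $U(\mathbf 1_\pi)=v$.

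The next claim uses outside randomness in place of a coin. This idea goes back to Dvoretzky, Wald and Wolfowitz [1951]; see Feinberg and Piunovskiy [2019] for atomless MDPs.

CLAIM 9: *Let $L$ be a lane with a noisy pair $(s,a)$, $a\in B(s)$, and let $x$ be a flow from stage 1 in $L$. From every $(n,s)$ with $s\in L_n$, there is a pure continuation with payoff exactly $U(x)$.*

PROOF OF CLAIM 9: Let $\bar p<1$ be the largest transition probability of any noisy pair. Define a pure stationary rule $\phi$ on the end component as follows. It selects a noisy action in $B(s)$ if there is one. Otherwise it takes the first step of a shortest path, within the end component, to a state that has one. Under $\phi$, any $|S|$ consecutive stages include a noisy pair.

The continuation follows $\phi$ until the first stage $n_k\ge n$ with $k\ge7$. For this and each later $k$, it is defined on $[n_k,n_{k+1})$ in two phases.

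During $[n_k,n_k+k^2)$ it follows $\phi$. The probability of a history under a pure continuation is at most the product of its transition probabilities. So from stage $n_k+k^2$ on, every history has probability at most
$$\alpha_k=\bar p^{\,\lfloor k^2/|S|\rfloor}.$$

Let $y$ be the flow from stage $n_k+k^2$ given by Claim 6, with target $x$ and with the state distribution actually reached at that stage. For each $t\in[n_k+k^2,n_{k+1})$ in turn, let $\rho_t$ be the actual state distribution. Divide the histories at stage $t$ that end in a state $s'\in L_t$ among the actions in $B(s')$, so that action $a$ receives total probability within $\alpha_k$ of $\rho_t(s')y_t(a\mid s')$. To do so, list these histories and cut the list at the partial sums nearest to the desired cumulative probabilities.

Let $z_t$ be the resulting state–action distribution, and let $\bar y_t$ be the state distribution of $y_t$. Then
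$$\|z_t-y_t\|\le\|\rho_t-\bar y_t\|+M\alpha_k,\qquad\|\rho_{t+1}-\bar y_{t+1}\|\le\|z_t-y_t\| .$$
The two state distributions agree at stage $n_k+k^2$. Hence, for $t\in[n_k+2k^2,n_{k+1})$,
$$\|z_t-x_t\|\le2^{k+2}M\alpha_k+\eta(k^2).$$
The right side tends to zero as $k\to\infty$. Since $\mu(J)=0$, the payoff is $U(x)$.

CONCLUSION OF THE PROOF: Put $b_L=U(x^L)\ge0$, with $x^L$ from Claim 7. Consider an auxiliary problem with the same actions and transitions but with zero stage rewards. In addition, whenever $s_t\in L_t$ for some lane $L$, the decision maker may stop and receive $b_L$ once.

If we add to the state the stage modulo a common multiple of the periods, this is a finite MDP with nonnegative and bounded total reward. Such an MDP has a pure stationary optimal strategy (Puterman [1994, Chapter 7]). Let $\omega(n,s)$ be the probability that this strategy stops at stage $n$ in state $s$, and let $L(n,s)$ be the lane concerned.

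One available strategy is to follow $\sigma$ until stage $n$ and then stop if possible. Letting $n\to\infty$ and using Claim 7, we get
$$\sum_{n,s}\omega(n,s)\,b_{L(n,s)}\ \ge\ \sum_Lq_Lb_L\ =\ u_\mu(\sigma).\tag{5}$$

Let $\tau$ follow the optimal auxiliary strategy. When that strategy would stop at $(n,s)$, let $\tau$ switch to a pure continuation with payoff at least $b_{L(n,s)}$, provided by Claim 8 or Claim 9. Then $\tau$ is pure. Since $r\ge0$, finite additivity and diffuseness give, for every $T$,
$$u_\mu(\tau)\ \ge\ \sum_{n\le T}\sum_s\omega(n,s)\,b_{L(n,s)} .$$
Let $T\to\infty$ and apply Eq. (5). $\blacksquare$

## 5 Concluding remarks

**I. Dependence on the aggregation charge.** If one strategy in a finite MDP is optimal for each of countably many diffuse charges $\mu_1,\mu_2,\ldots$, then so is some pure strategy. To see this, apply Theorem 2 to $\sum_n2^{-n}\mu_n$. For uncountably many charges, randomization can be indispensable. Thus, in contrast with Theorem 1, the pure strategy in Theorem 2 must in general depend on $\mu$.

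**Example 4.** The play proceeds in rounds of three stages. The state consists of the position within the round and a bit $i$, initially 0. At the first stage of a round, the decision maker either keeps the bit, with reward 1, or flips it, with reward 0. At the second stage the reward is $i$, and at the third it is $1-i$.

Choose $p_0=0,p_1,p_2,\ldots$ in $[0,1]$ so that $|p_n-p_{n-1}|\to0$ and both 0 and 1 occur infinitely often. Let $\sigma$ make the bit equal to 1 with probability $p_n$ after the decision in round $n$, by flipping only in the direction required. The probability of a flip in round $n$ is then $|p_n-p_{n-1}|$. Put
$$W=\{3n-2:n\in\mathbb N\}\cup\{3n-1:p_n=1\}\cup\{3n:n\in\mathbb N,\ p_n=0\}.$$
Along $W$ we have $\mathbb E_\sigma[r_t]\to1$. So $\sigma$ is optimal, with payoff 1, for every diffuse charge with $\mu(W)=1$.

A pure strategy either flips infinitely often or eventually keeps the bit constant. In both cases it receives reward 0 at infinitely many stages of $W$. Its payoff is therefore 0 for some diffuse charge with $\mu(W)=1$. $\blacklozenge$

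**II. Countable state spaces.** Theorem 2 fails as soon as the number of states reachable at a stage may tend to infinity, at any prescribed rate. This is so even for deterministic transitions and for a charge satisfying the time value of money principle. The example adapts a standard ultrafilter construction for the failure of Fubini's theorem; see Fremlin and Talagrand [1979] for this circle of ideas. Neyman [2026] exploits a related phenomenon in the Big Match.

**Example 5.** Let $\ell:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. Choose stages $c_1<c_2<\cdots$ with $\ell(c_k)\ge2^k$. At stage $c_k$ the decision maker picks a bit $e_k$, and at other stages she has one action. The state records the stage and the bits picked so far. Thus at most $\ell(t)$ states are reachable at stage $t$.

Let $K_1,K_2,\ldots$ list the subsets of $\{0,1\}^{\mathbb N}$ that depend on finitely many coordinates, each infinitely often. Choose $T_1<T_2<\cdots$ such that $T_i/T_{i+1}\to0$ and the bits on which $K_i$ depends are picked before stage $T_i$. At the stages in $(T_i,T_{i+1}]$, the reward is 0 if $e=(e_k)\in K_i$, and 1 otherwise. Up to stage $T_1$ it is 0.

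Let $Q$ be the fair coin measure. Consider the sets
$$\{i:e\in K_i\}\quad(e\in\{0,1\}^{\mathbb N}),\qquad\{i\ge n:Q(K_i)\le1/n\}\quad(n\in\mathbb N).$$
They have the finite intersection property, because finitely many points can be covered by cylinders of arbitrarily small total measure. Let $\mathcal U$ be an ultrafilter containing them, and define
$$\mu(W)=\lim_{i\to\mathcal U}\frac{|W\cap\{1,\ldots,T_{i+1}\}|}{T_{i+1}}.$$
This charge lies between the lower and upper density on every set. It is therefore diffuse and satisfies the time value of money principle (Flesch et al. [2026, Section 2]).

For every strategy, $u_\mu(\sigma)=1-\lim_{i\to\mathcal U}\mathbb P_\sigma(e\in K_i)$. Hence tossing a fair coin yields payoff 1, whereas every pure strategy yields payoff 0. $\blacklozenge$

A bound on the number of states per stage plays a comparable role in the decomposition-separation theorem for nonhomogeneous Markov chains (Sonin [2008]), although we do not use that theorem.

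**III. Markov strategies and non-diffuse charges.** If all transitions are deterministic, a pure strategy generates a single play, so the strategy in Theorem 2 can be taken to be pure and Markov. With noisy transitions, our construction uses the history, and we have not determined whether a pure Markov strategy always suffices. The proof also relies on the fact that finitely many stages carry no weight. We leave open whether Theorem 2 extends to mixtures of a countably additive probability and a diffuse charge.
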